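# Collapse or Shatter: The Depth-to-Width Barrier for Every Activation Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaping the activation function keeps the random covariance matrix of a network non-degenerate when the depth $d$ is proportional to the width $n$. However, the Neural Covariance SDE that describes this limit has a diffusion term that is the same for all the shapes it covers. This raises the question of whether a better designed nonlinearity could defeat the accumulated noise and carry a high-dimensional signal to greater depth.

We prove that none can. We allow arbitrary measurable maps between the Gaussian weight matrices, and they may depend on the layer, the width, the depth and the data distribution. For normalized layers, the part of the final representation that is linear in the Gaussian latent variables of the data lies, up to any fixed error, in $O(1+n/d)$ directions. The part of degree $D$ lies in $O((1+n/d)^D)$ directions. Shaped ReLU networks with a tensor-power output map attain these orders at every degree. It follows that in the proportional limit, a network that keeps independent inputs orthogonal also sends strongly correlated inputs to orthogonal features. We give versions without normalization for fixed-point networks and for Lipschitz networks.

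## 1 Introduction

A basic goal of signal propagation theory is to design deep networks that still represent their inputs at initialization. At infinite width there are two ways to fail [1, 2]. In the ordered phase, different inputs *collapse* onto the same features. In the chaotic phase, nearby inputs receive unrelated features, which we call *shattering*, borrowing a term from [3]. Both failures can be avoided at any depth by shaping the activation function [4, 5], provided that the width is sent to infinity first.

At finite width, the fluctuations of the layers add up on the scale $d/n$ [6, 7]. Li, Nica and Roy [8] showed that for shaped networks with $d/n\to T$, the covariance matrix solves the Neural Covariance SDE. The activation enters only through the drift. From simulations of the ReLU-like case, they concluded that shaping has to be combined with control of $d/n$ [8, Appendix F.2].

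Their SDE also gives a reason to doubt that this is a general law. For a smooth activation $\varphi$ with shaping parameter $a$, the off-diagonal drift at unit variances and correlation $\rho$ is
$$\frac{\varphi''(0)^2}{4a^2}(1-\rho)(1-2\rho).$$
It pushes away from $\rho=1$, and it can be made arbitrarily strong. One could also change the activation from layer to layer, let it mix coordinates, or tune it to the data. *Is the depth-to-width ratio an obstacle only for the known shapes, or for all of them?*

Existing results treat particular networks, or work at infinite width. The covariance SDE has been extended to unshaped networks and to attention [9, 10]. Its spectrum for linear networks is studied in [11], and Bayesian inference with it in [12]. These two works are the closest in scaling to ours, since a dataset of size of order $n/d$ is critical in them. Loss of rank or information with depth has been studied for linear networks [13], Jacobians [14, 15], specific architectural components [16] and ReLU networks [17]. In the opposite direction, at infinite width, nonlinear activations with layer normalization drive the Gram matrix to the identity [18] (see also [19]). The rank of the features is therefore the wrong quantity for a general obstruction.

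In this paper we bound the rank of the *signal*, meaning the part of the features that correlates with low-degree functions of the data. To our knowledge, this is the first such bound that is uniform over all activation functions. The proof uses no limiting equation, since at this level of generality there need not be one.

### 1.1 Contributions

1. For arbitrary normalized layer maps and arbitrary data, we show that the linear signal has approximate rank $O(1+n/d)$. The bound is non-asymptotic and has universal constants. See Theorem 3.1.
2. We prove the corresponding bound $O((1+n/d)^D)$ at every degree $D$. See Theorem 3.2.
3. We deduce that at proportional depth, every representation is the sum of a part of bounded rank and a shattered part. See Corollary 3.3.
4. We treat networks without normalization. See Example 2.2 and Corollary 3.4.
5. We show that the bounds have the right order, and that the shaping of [8] is optimal up to constants. See Proposition 3.5.

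## 2 Signal in Networks with Arbitrary Activations

**Table 1: Notation**

| Notation | Description | Notation | Description |
|---|---|---|---|
| $n,\ d$ | Width, depth | $\mathbb E$ | Expectation over the weights |
| $x$ | Input | $\mathbf E$ | Expectation over the data |
| $y\in\mathbb R^N$ | Latent variable or label | $(x',y')$ | Independent copy of $(x,y)$ |
| $h_\ell\in\mathbb R^{p_\ell}$ | Features at layer $\ell$ | $\Vert\cdot\Vert$ | Hilbert–Schmidt norm |
| $W_\ell\in\mathbb R^{n\times p_\ell}$ | Weights, iid $\mathcal N(0,1)$ | $\Vert\cdot\Vert_{\rm op},\ \Vert\cdot\Vert_*$ | Operator and nuclear norms |

A prime on a function of the data means that it is evaluated at the independent copy. Unless stated otherwise, $C$ is a universal constant whose value may change between lines.

### 2.1 Layer Maps

Given Borel maps $\phi_\ell:\mathbb R^n\to\mathbb R^{p_{\ell+1}}$, we consider the network
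$$h_0=x,\qquad h_{\ell+1}=\phi_\ell(W_\ell h_\ell),\qquad 0\le \ell<d. \tag{2.1}$$
The dimensions $p_\ell$ are arbitrary. The networks of [8] have $\phi_\ell(z)=\sqrt{c_\varphi/n}\,\varphi(z)$, with $\varphi$ applied entrywise and $c_\varphi$ a normalizing constant. In general $\phi_\ell$ may be discontinuous, may be a whole subnetwork, and may be chosen with full knowledge of the data distribution. It may not depend on the matrices $W_0,\dots,W_{d-1}$. Other independent randomness, such as biases, is covered by conditioning.

**Assumption 2.1.** The last map satisfies $|\phi_{d-1}|\le1$. For each $\ell<d-1$, the norm $|\phi_\ell|$ takes at most $Q$ values.

The first condition fixes the scale of the output. The second limits how much can be stored in the norm of a layer, and Proposition 3.5 shows that it cannot simply be dropped. We write
$$\kappa:=\frac nd+\log(eQ). \tag{2.2}$$

**Example 2.2** (Normalization and Fixed-Point Arithmetic). Any activation followed by division by the Euclidean norm has $Q=1$, where we read $0/0$ as a fixed unit vector. By homogeneity, this includes the feature directions of bias-free ReLU-like networks, shaped or not. Without normalization, suppose that the $n$ entries of a layer are stored in $b$-bit fixed-point format. Then $Q\le n4^b+1$, so $\kappa=O(n/d+b+\log n)$ for every activation.

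### 2.2 The Signal Operators

Let $(x,y)$ be any pair of random vectors, independent of the weights, with $y\sim\mathcal N(0,I_N)$. One may take $x=y$, or let $x$ be the output of any generative model with latent variable $y$, or regard $y$ as a vector of labels.

**Definition 2.3.** Let $\mathcal H_D\subset L^2(\mathcal N(0,I_N))$ be the span of the Hermite polynomials of total degree $D$. The *signal of degree $D$* is the operator
$$M_D:\mathcal H_D\to\mathbb R^{p_d},\qquad M_Dg:=\mathbf E[h_d\,g(y)].$$
For an operator $M$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, we set $t_k(M)^2:=\sum_{j>k}\sigma_j^2$.

Thus $t_k(M)$ is the Hilbert–Schmidt distance from $M$ to the operators of rank at most $k$. Bessel's inequality gives $\sum_D\|M_D\|^2\le1$.

The operator $M_1=\mathbf E[h_dy^\top]$ is the feature–label cross-covariance. If $x=x_0+\varepsilon y$, it is $\varepsilon$ times the Jacobian at $x_0$ of the network smoothed at scale $\varepsilon$.

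### 2.3 A Simple Case: Linear Networks

The following heuristic motivates the proof and is not used in it. For a linear network, the covariance SDE is $dV=V^{1/2}\,dB\,V^{1/2}$, with $B$ a symmetric matrix Brownian motion. Suppose $V$ keeps $R$ eigenvalues of size $1/R$ for a time $T=d/n$. The accumulated noise then has eigenvalues of both signs and of size $\sqrt{TR}/R$. Since $V$ stays positive semidefinite, we must have $R\lesssim 1/T$.

A drift could in principle repair this damage. We remove the drift by passing to the conditional expectation of the *final* covariance given the first $\ell$ layers. Whatever the activations, this is a positive semidefinite martingale with trace at most one.

The difficulty is to show that a high-dimensional signal forces this martingale to fluctuate. A nonlinear network can hide the signal at a tiny scale, which may differ across regions of the data, and magnify it later. Appendix C handles this by finding the relevant scale in each region.

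## 3 The Depth-to-Width Barrier

### 3.1 Linear Signal

**Theorem 3.1** (Barrier, Degree One). Under Assumption 2.1, for every data distribution and all integers $1\le k\le n$,
$$\mathbb E\,t_k(M_1)^2\le C\left(\frac{\kappa}{k}\right)^{1/560}.$$

The constant does not depend on the layer maps, the data, or any of the dimensions. For normalized networks with $d\ge Tn$, all but $\varepsilon$ of the linear signal therefore lies in a number of directions that depends only on $T$ and $\varepsilon$. The proof is in Appendices B and C.

### 3.2 Signal of Every Degree

Theorem 3.1 leaves open that a network keeps a high-dimensional signal in nonlinear form. For instance, the features $y\otimes y/|y|^2$ have $M_1=0$, although they determine the direction of $y$ up to sign. The next result rules this out.

**Theorem 3.2** (Barrier, All Degrees). Under Assumption 2.1, for every data distribution and all integers $D\ge1$ and $1\le k\le n$,
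$$\mathbb E\,t_{k^D}(M_D)^2\le C^D\left(\frac{\kappa}{k}\right)^{1/600}.$$

The proof is in Appendix D. Proofs of the remaining results of this section are in Appendix E.

Summing over degrees gives a finite-width form of the alternative between order and chaos. Suppose that $x$ is a function of $y$, write $h_d(y)$ for the features, and let $y_\tau:=\tau y+\sqrt{1-\tau^2}\,y'$.

**Corollary 3.3** (Collapse or Shatter). Let Assumption 2.1 hold.

(i) For all $\tau,\varepsilon\in(0,1)$ there is $A=A(\tau,\varepsilon)$ with the following property. If $n\ge A\kappa$, there is an orthogonal projection $P$, depending on the weights and of rank at most $A\kappa^A$, such that
$$\mathbb E\,\mathbf E\,\big\langle (I-P)h_d(y),\,(I-P)h_d(y_\tau)\big\rangle\le\varepsilon .$$

(ii) Consider any sequence of networks and data with $n\to\infty$, $\liminf d/n>0$ and $Q$ bounded. If $\langle h_d(y),h_d(y')\rangle\to0$ in probability, then $\langle h_d(y),h_d(y_\tau)\rangle\to0$ in probability for every $\tau\in(0,1)$.

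For unit-norm features, the hypothesis in (ii) says that the effective rank $1/\|\mathbf E\,h_dh_d^\top\|^2$ diverges in probability. At proportional depth, the only way to have diverging rank is thus to send inputs with latent correlation $0.999$ to orthogonal features.

### 3.3 Networks Without Normalization

**Corollary 3.4** (Barrier, Lipschitz Maps). Suppose that $|\phi_{d-1}|\le1$, that every $\phi_\ell$ is $e^{\lambda}n^{-1/2}$-Lipschitz with $0\le\lambda\le n$, and that $\mathbb E\mathbf E|h_\ell|^2\le B^2$ for all $\ell\ge1$, where $B\ge1$. Then the bound of Theorem 3.2 holds with
$$\kappa=\frac nd+\sqrt{\lambda n}+\log(enB).$$

For the shaped tanh and sigmoid networks of [8], we have $\lambda=O(1/n)$ and $B=O(\sqrt n)$, so $\kappa=O(n/d+\log n)$. For any fixed bounded Lipschitz activation, $\kappa=O(n/d+\sqrt n)$. In both cases the last layer is projected onto the unit ball.

### 3.4 Optimality of Shaping

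Let $\varphi_s$ be the shaped ReLU of [8], with slopes $1+c_\pm/\sqrt n$, and let $\psi(z):=\varphi_s(z)/|\varphi_s(z)|$.

**Proposition 3.5** (Sharpness).

(i) Let $N=n$ and $x=y/|y|$. Take $\phi_\ell=\psi$ for $\ell<d-1$ and $\phi_{d-1}=\psi^{\otimes D}$. There is $c_0=c_0(D,c_+,c_-)>0$ such that $\mathbb E\,t_{k^D}(M_D)^2\ge\frac12$ whenever $1\le k\le c_0n/d$. For $D=1$ and $d/n\to0$, we have $\langle h_d(y),h_d(y_\tau)\rangle\to\tau$ in probability for each $\tau\in[0,1]$.

(ii) For all $n,d$ and $Q=2^b$, there are data and a network satisfying Assumption 2.1 with $\mathbb E\,t_k(M_1)^2\ge\frac14$ for all $1\le k\le b/2$.

Hence both terms of $\kappa$ are needed, and the power $D$ cannot be lowered. The condition $\liminf d/n>0$ in Corollary 3.3(ii) cannot be weakened either.

## 4 Consequences, Discussion, and Future Directions

**Trained Readouts.** Let $g=(g_1,\dots,g_m)$ be orthonormal targets in $\mathcal H_D$. Let $V$ be a linear readout with $\|V\|_{\rm op}\le B\sqrt m$, chosen with full knowledge of the weights. This is the natural scale, since the ideal features $g/\sqrt m$ are decoded exactly with $B=1$. Let $M$ be the restriction of $M_D$ to the span of the targets. For $k^D\le m$, Bessel's inequality gives
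$$\Big(\tfrac1m\mathbf E|Vh_d-g|^2\Big)^{1/2}\ \ge\ \frac{\|VM-I_m\|}{\sqrt m}\ \ge\ 1-\frac{k^D}{m}-B\,t_{k^D}(M_D).$$
Let $n,m\to\infty$ with $\kappa,B,D$ bounded, and then let $k\to\infty$. Theorem 3.2 shows that no such readout asymptotically improves on predicting zero.

**Gradients at Initialization.** Consider a differentiable network with a scalar output. Once the weights from layer $\ell$ onward are fixed, the gradient with respect to those weights is a function of $W_{\ell-1}h_{\ell-1}$. After normalization, it can serve as the last map of a network of depth $\ell$. Our theorems therefore apply to these normalized tangent features, with $n/\ell$ in place of $n/d$.

**Other Architectures.** Since no choice of layer maps removes the barrier for normalized networks, a remedy must leave the model (2.1). The known remedies do so. Orthogonal weights with a linear activation preserve all $n$ directions, and so do skip connections with sufficiently small branches. Batch normalization couples different inputs, and is known to keep a rank of order at least $\sqrt n$ in certain linear networks [13].

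**Open Questions.** We have not optimized the exponents. The results identify the scale $k\asymp\kappa$, but they are not numerically useful at practical widths, and the true rate of decay in $k/\kappa$ is open. The bounds also allow a readout of very large norm to exploit the small singular values. Finally, it would be interesting to know how far training has to move the hidden weights before the barrier disappears.

## A Background on Gaussian Analysis and Low-Rank Approximation

We use three standard facts about Gaussian measures.

**Lemma A.1** (Mehler's Formula, [20]). Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. Let $G,G'$ be square-integrable Hilbert-valued functions with Hermite components $G_j,G'_j$ of degree $j$. Then $E\langle G(Z),G'(Z')\rangle=\sum_{j\ge0}\rho^j\langle G_j,G_j'\rangle_{L^2}$.

**Lemma A.2** (Transportation Inequality, [21]). A random vector $X$ can be coupled with a standard Gaussian vector $Z$ so that $E|X-Z|^2\le2\,\mathrm{KL}(X\,\|\,Z)$.

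**Lemma A.3** (Chevet's Inequality with Gaussian Concentration, [22]). If $W$ has $n$ iid standard Gaussian rows and $U$ is a fixed matrix, then $E\|WU\|_{\rm op}^2\le C(n\|U\|_{\rm op}^2+\|U\|^2)$.

The function $t_k$ is 1-Lipschitz for $\|\cdot\|$, and $t_{k+k'}(A+B)\le t_k(A)+t_{k'}(B)$. To add many terms at a fixed $k$, we use the norm
$$\mathsf N_k(M):=\inf_{M=A+B}\ \big(k^{-1/2}\|A\|_*+\|B\|\big).$$
It depends only on the singular values of $M$. Since $t_k(A)^2\le\sigma_{k+1}(A)\|A\|_*\le\|A\|_*^2/k$, we have
$$t_k(M)\le\mathsf N_k(M)\le\|M\|. \tag{A.1}$$

Finally, let $F$ be a random vector with $|F|\le1$. Let $G$ be its component orthogonal to the top $L$ eigenvectors of $\mathbf E\,F\otimes F$. This operator has trace at most one, so
$$\mathbf E\,G\otimes G\preceq I/L,\qquad \mathbf E\langle G,G'\rangle^2=\|\mathbf E\,G\otimes G\|^2\le 1/L. \tag{A.2}$$

## B Linear Signal of Feature Maps

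In this appendix a *feature map* is a Hilbert-valued random vector with finitely many values, jointly distributed with $y\sim\mathcal N(0,I_N)$. We write $\mathcal M(F):=\mathbf E[F\otimes y]$, viewed as an operator on $\mathbb R^N$. Then
$$\|\mathcal M(F)\|^2\le\mathbf E|F|^2,\qquad \mathcal M(F)^*\mathcal M(F)=\mathbf E[\langle F,F'\rangle\,yy'^\top].$$
In particular, feature maps with the same kernel $\langle F,F'\rangle$ give the same singular values.

**Lemma B.1** (Nonnegative Kernels). If $|H|\le2$ and any two values of $H$ have nonnegative inner product, then $\|\mathcal M(H)\|^2\le4(\mathbf E\langle H,H'\rangle)^{1/2}$.

*Proof.* Let $m_j$ be the squared norm of the degree $j$ component of $\bar H(y)=\mathbf E[H\mid y]$. Then $m_0=\mathbf E\langle H,H'\rangle$, $m_1=\|\mathcal M(H)\|^2$ and $\sum m_j\le4$. The values of $\bar H$ are convex combinations of values of $H$, so their inner products are nonnegative. Lemma A.1 with correlation $-\tau$, for $0<\tau\le1$, gives
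$$0\le\sum_j(-\tau)^jm_j\le m_0-\tau m_1+4\tau^2 .$$
Take $\tau=\sqrt{m_0}/2$, or let $\tau\to0$ if $m_0=0$. ∎

**Lemma B.2** (Tensor Products). If $|F|,|G|\le1$, then
$$\|\mathcal M(F\otimes G)\|^2\le6\big(\mathbf E\langle F,F'\rangle^2+\mathbf E\langle G,G'\rangle^2\big)^{1/2}.$$

*Proof.* Apply Lemma B.1 to $H=(F\oplus G)^{\otimes2}$. It contains $F\otimes G$ as a direct summand, and its kernel is $(\langle F,F'\rangle+\langle G,G'\rangle)^2$. ∎

The next lemma shows that tensor powers of an $R$-dimensional vector have linear signal of approximate rank $O(R)$, although they lie in a much larger space. The successive projections are modeled on the tensor-train decomposition [23].

**Lemma B.3** (Tensor Powers). Let $A$ take at most $Q'$ values, let $e$ take values in a space of dimension at most $R$, and suppose $|A|,|e|\le1$. For all integers $i\ge0$ and $L\ge1$,
$$\mathsf N_k\big(\mathcal M(A\otimes e^{\otimes i})\big)\le C(i+1)\left(L^{-1/4}+L\sqrt{\frac{R+\log 2Q'}{k}}\right).$$

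*Proof.* Write the feature map as $F_1\otimes\dots\otimes F_m$, with $F_1=A$ and $m=i+1$, and let $M$ be its signal. For $1\le a<m$, let $P_a$ act on the first $a$ factors by projecting onto the top $L$ eigenvectors of the second moment of $F_1\otimes\dots\otimes F_a$. Define $P'_a$ in the same way on the last $m-a$ factors. Set $P_0=P_m'=I$ and $P_m=0$. Telescoping gives
$$M=\sum_{a=1}^mP_0\cdots P_{a-1}(I-P_a)(I-P'_a)M+\sum_{a=1}^mP_0\cdots P_{a-1}P'_a(I-P_a)M,$$
where we used that $P_a$ and $P'_a$ commute. By Lemma B.2 and (A.2), each term of the first sum has Hilbert–Schmidt norm at most $CL^{-1/4}$.

In the second sum, a term with $a\ge2$ contains the factor $P_{a-1}P_a'$, which has rank at most $L^2R$. The term has Hilbert–Schmidt norm at most one, so its nuclear norm is at most $L\sqrt R$.

The term with $a=1$ has nuclear norm at most $\|P_1'M\|_*$. Expanding in the eigenvectors that define $P_1'$ bounds this by a sum of at most $L$ quantities $\|\mathcal M(\beta A)\|_*$, where each $\beta$ is a scalar random variable with $|\beta|\le1$. By duality and the Gaussian maximal inequality,
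$$\|\mathcal M(\beta A)\|_*=\sup_{\|O\|_{\rm op}\le1}\mathbf E\,\beta\langle OA,y\rangle\le\sup_{\|O\|_{\rm op}\le1}\mathbf E\max_v|\langle Ov,y\rangle|\le\sqrt{2\log2Q'},$$
where $v$ ranges over the values of $A$. ∎

## C Proofs for the Linear Signal

### C.1 The Conditional Kernel

If $d=1$, then $\kappa\ge k$ and Theorem 3.1 is trivial. We assume $d\ge2$ and condition on $W_0$ throughout. Let $\mathcal F_\ell$ be generated by $W_0,\dots,W_{\ell-1}$, and let $\mathbb E_\ell$ be the corresponding conditional expectation. Set
$$K:=\langle h_d,h_d'\rangle,\qquad K_\ell:=\mathbb E_\ell K .$$

Fix $1\le\ell<d$. Write $h_\ell=qu$ with $q=|h_\ell|$ and $|u|=1$, taking a fixed unit vector $u$ if $q=0$. Let $\rho=\langle u,u'\rangle$.

Regard $h_d$ as a function $G$ of the pre-activation $W_\ell h_\ell$, with values in the unit ball of the $L^2$ space of the later weights. Let $a_j(q)$ be the degree $j$ Hermite component of $z\mapsto G(qz)$. Then $\sum_j|a_j(q)|^2\le1$, and Lemma A.1 gives
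$$K_\ell=\sum_{j\ge0}\rho^j\langle a_j(q),a_j(q')\rangle=\langle\Phi,\Phi'\rangle,\qquad \Phi:=\bigoplus_{j\ge0}a_j(q)\otimes u^{\otimes j}. \tag{C.1}$$
This is the dual activation expansion of [24], applied to the whole remaining network.

The quantity $t_k(M)^2$ is the minimum of $\operatorname{tr}((I-P)M^*M)$ over orthogonal projections $P$ of rank at most $k$. It is therefore concave in $M^*M$. Since $\mathbb E_\ell M_1^*M_1=\mathcal M(\Phi)^*\mathcal M(\Phi)$, we get
$$\mathbb E_\ell\,t_k(M_1)^2\le t_k(\mathcal M(\Phi))^2. \tag{C.2}$$
It thus suffices to control $\Phi$ at one layer of our choice.

We may also assume that $h_1=qu$ takes finitely many values. Indeed, replace $u$ by a finitely valued unit vector $\tilde u$ uniformly close to it. By (C.1) with $\ell=1$, the mean squared change in $h_d$ is
$$2\,\mathbf E\sum_j(1-\langle u,\tilde u\rangle^j)|a_j(q)|^2 .$$
This tends to zero by dominated convergence, and it bounds the mean squared change in $t_k(M_1)$.

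From now on we identify $x$ with $h_1$. It ranges over a finite set with law $\mu$, and we view $K$ as a positive semidefinite operator on $L^2(\mu)$ with trace at most one.

### C.2 A Layer That Carries Little Information

We select the layer by observing the output through noise. The use of an auxiliary Gaussian vector is inspired by the variational approach to dimension-free matrix bounds [25].

**Lemma C.1** (Quiet Layer). Let $1\le R\le n$. There is a deterministic $\ell\in\{1,\dots,d-1\}$ such that, with $\Xi:=W_\ell^\top W_\ell-nI$:

(i) $\mathbb E\mathbf E(K_{\ell+1}-K_\ell)^2\le4/d$.

(ii) For every $\mathcal F_\ell$-measurable function $v=v(x)\in\mathbb R^{p_\ell}$ with $|v|\le1$ and $\mathbf E\,vv^\top\preceq I/R$,
$$\big|\mathbb E\mathbf E[K\,v^\top\Xi v']\big|\le C\sqrt{\frac n{dR}} .$$

*Proof.* Given the weights, draw $\gamma\sim\mathcal N(0,I+RK)$ in $L^2(\mu)$. Its mutual information with the weights is at most
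$$\mathbb E\,\mathrm{KL}\big(\mathcal N(0,I+RK)\,\|\,\mathcal N(0,I)\big)=\tfrac12\mathbb E[R\operatorname{tr}K-\log\det(I+RK)]\le R/2 .$$
Let $I_\ell$ be the conditional mutual information of $W_\ell$ and $\gamma$ given $\mathcal F_\ell$. The chain rule gives $\sum_\ell I_\ell\le R/2$. Orthogonality of martingale increments gives $\sum_\ell\mathbb E\mathbf E(K_{\ell+1}-K_\ell)^2\le1$. Hence some $\ell$ satisfies
$$\frac{2I_\ell}{R}+\mathbb E\mathbf E(K_{\ell+1}-K_\ell)^2\le\frac2{d-1}\le\frac4d .$$
This proves (i).

For (ii), write $W=W_\ell$, and let $\mathbb E$ also average over the auxiliary randomness. Define $U:L^2(\mu)\to\mathbb R^{p_\ell}$ by $Ug=\mathbf E[gv]$. Then $\|U\|\le1$ and $\|U\|_{\rm op}^2\le1/R$. Put $\zeta=U\gamma$. Since $\mathbb E_\ell\Xi=0$,
$$\mathbb E\big[|W\zeta|^2-n|\zeta|^2\big]=\mathbb E\operatorname{tr}\big(U^*\Xi U(I+RK)\big)=R\,\mathbb E\mathbf E[K\,v^\top\Xi v']. \tag{C.3}$$

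Apply Lemma A.2 conditionally on $(\mathcal F_\ell,\gamma)$. This produces a standard Gaussian matrix $\tilde W$, independent of $(\mathcal F_\ell,\gamma)$, with $\mathbb E\|W-\tilde W\|^2\le2I_\ell$. The left side of (C.3) equals $\mathbb E\langle(W-\tilde W)\zeta,(W+\tilde W)\zeta\rangle$. Its absolute value is at most
$$\sqrt{2I_\ell}\,\Big(2\,\mathbb E|\zeta|^2|W\zeta|^2+2n\,\mathbb E|\zeta|^4\Big)^{1/2}.$$

Given the weights, $\zeta$ and $W\zeta$ are centered Gaussian vectors. Their mean squared norms are at most $2$ and $\|WU\|^2+R\|WU\|_{\rm op}^2$, respectively. A centered Gaussian vector satisfies $E|Z|^4\le3(E|Z|^2)^2$. By Cauchy–Schwarz and Lemma A.3, the expression in parentheses is therefore at most $C(n+R)\le Cn$. Thus (C.3) is at most $C\sqrt{nR/d}$ in absolute value. Divide by $R$. ∎

### C.3 Cells and Local Scales

Fix $\delta\in(0,\frac12]$, an integer $1\le R\le n$, and the layer $\ell$ from Lemma C.1. We partition the data greedily.

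As long as the unassigned points have mass at least $\delta$, choose a center $c$ among their directions $u$, and a radius $r\in[0,1]$, such that
$$\Omega=\{x\text{ unassigned}:\ 1-\langle u,c\rangle^2\le r^2\}$$
has mass at least $\delta$ and $r$ is as small as possible. Declare $\Omega$ a *cell* and remove it. Ties are broken by a fixed rule, so the construction is $\mathcal F_\ell$-measurable.

There are at most $1/\delta$ cells, and the leftover set has mass less than $\delta$. We number the cells in order of creation and pad the list with empty cells. Expectations involving a cell refer to a fixed position in this list.

Let $r(x)$ be the radius of the cell containing $x$. Then
$$\mu\otimes\mu\big\{x,x'\text{ lie in cells and }1-\rho^2<\min(r(x),r(x'))^2\big\}\le2\delta. \tag{C.4}$$
To see this, suppose the cell of $x$ was created no later than that of $x'$. Both points were unassigned at that time. By minimality of $r(x)$, the points $x'$ then unassigned with $1-\rho^2<r(x)^2$ have mass less than $\delta$. The other order is symmetric.

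On a cell $\Omega$, write $u=\alpha c+rv$ with $v\perp c$ and $|v|\le1$, taking $v=0$ if $r=0$. Let $\Pi$ project onto the top $R$ eigenvectors of $\mathbf E[1_\Omega vv^\top]$ in $c^\perp$, or onto all of $c^\perp$ if its dimension is smaller. For $\Lambda\ge1$, define
$$w:=1_\Omega(I-\Pi)v,\qquad F_\Lambda:=1_\Omega\bigoplus_{j\ge1:\ jr^2\le\Lambda}\sqrt j\,r\,a_j(q)\otimes u^{\otimes(j-1)} .$$
The vector $w$ is the high-dimensional part of the cell, and $F_\Lambda$ measures the sensitivity of the later layers at scale $r$. With $s:=\langle w,w'\rangle$, we have
$$\mathbf E\,ww^\top\preceq I/R,\qquad \mathbf Es^2\le1/R,\qquad |F_\Lambda|^2\le\Lambda. \tag{C.5}$$

For a vector-valued function $F$ of $x$, let $\operatorname{cut}(F):=\max_{|\beta|\le1}|\mathbf E[\beta F]|$, where $\beta$ ranges over scalar functions of $x$. Taking $\beta=\langle F,F'\rangle$ for fixed $x'$ shows that
$$\mathbf E\langle F,F'\rangle^2\le\operatorname{cut}(F)\qquad\text{if }|F|\le1. \tag{C.6}$$

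**Lemma C.2** (Local Sensitivity). For each cell and each $1\le\Lambda\le R^{1/4}$,
$$\mathbb E\operatorname{cut}(|w|^2F_\Lambda)^2\le C\left(\sqrt{\frac n{dR}}+R^{-1/4}\right).$$

*Proof.* The left side increases with $\Lambda$, so we take $\Lambda=R^{1/4}$. If $r=0$, then $w=0$ and the cell contributes nothing. Otherwise, for $x,x'\in\Omega$, we have $\langle w,u'\rangle=\langle w',u\rangle=rs$. Define
$$b:=w-rs\,u',\qquad b':=w'-rs\,u,\qquad \chi:=(|w|^2-\rho s)(|w'|^2-\rho s).$$
Then $b\perp u'$, $b'\perp u$, $|b|,|b'|\le1$ and $\langle b,u\rangle\langle b',u'\rangle=r^2\chi$.

*Step 1: an exact identity.* We claim that
$$\mathbb E_\ell[K\,b^\top\Xi b']=\chi\sum_{j\ge1}jr^2\rho^{j-1}\langle a_j(q),a_j(q')\rangle. \tag{C.7}$$
Suppose $|\rho|<1$. Give the rows of $W_\ell$ the covariance $I+t(bb'^\top+b'b^\top)$ for small $t$. The vectors $W_\ell u$ and $W_\ell u'$ remain standard Gaussian, and their correlation becomes $\rho+tr^2\chi$. The derivative of the log-density of $W_\ell$ at $t=0$ is $b^\top\Xi b'$. Differentiating (C.1) at $t=0$ gives (C.7).

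If $|\rho|=1$, then $b$ and $b'$ are orthogonal to $u$ and $u'$. The left side vanishes by independence. Also $\chi=0$, and we read the right side as zero.

*Step 2: large $j$.* Let $\omega=(1-\rho^2)/r^2$. The vector $r(w-\rho w')$ is an orthogonal projection of $u-\rho u'$, so $|w-\rho w'|^2\le\omega$. It follows that
$$\big||w|^2-\rho s\big|\le|w|\sqrt\omega,\qquad |w|^2\le\omega+2|s|.$$
The same holds for $w'$, so $|\chi|\le\omega(\omega+2|s|)$.

If $\xi:=jr^2>\Lambda$, then $j\ge2$ and $|\rho|^{j-1}\le e^{-\xi\omega/4}$. Therefore
$$\xi|\rho|^{j-1}|\chi|\le\xi\omega(\omega+2|s|)e^{-\xi\omega/4}\le C(\Lambda^{-1}+|s|).$$
The terms of (C.7) with $jr^2\le\Lambda$ add up to $\chi\langle F_\Lambda,F_\Lambda'\rangle$, and $|\chi-|w|^2|w'|^2|\le3|s|$. Since $\sum_j|\langle a_j(q),a_j(q')\rangle|\le1$, we obtain
$$\Big|\mathbb E_\ell[K\,b^\top\Xi b']-|w|^2|w'|^2\langle F_\Lambda,F'_\Lambda\rangle\Big|\le C(\Lambda|s|+\Lambda^{-1}).$$

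Let $\beta$ be an $\mathcal F_\ell$-measurable maximizer in $\operatorname{cut}(|w|^2F_\Lambda)$ that vanishes off $\Omega$. Multiply by $\beta\beta'$, take expectations and use (C.5):
$$\mathbb E\operatorname{cut}(|w|^2F_\Lambda)^2\le\mathbb E\mathbf E[\beta\beta'K\,b^\top\Xi b']+CR^{-1/4}.$$

*Step 3: the quiet layer.* On $\Omega\times\Omega$, write $b^\top\Xi b'=w^\top\Xi w'+Z$. Lemma C.1(ii), applied to $\beta w$, bounds the contribution of the first term by $C\sqrt{n/(dR)}$.

The variable $Z$ is $\mathcal F_{\ell+1}$-measurable, with $\mathbb E_\ell Z=0$ and
$$\mathbb E_\ell Z^2\le2n\|bb'^\top-ww'^\top\|^2\le8ns^2.$$
Hence $\mathbb E_\ell[KZ]=\mathbb E_\ell[(K_{\ell+1}-K_\ell)Z]$. By Cauchy–Schwarz, Lemma C.1(i) and (C.5), its contribution is at most $\sqrt{4/d}\,\sqrt{8n/R}$. ∎

### C.4 Proof of Theorem 3.1 (Barrier, Degree One)

Let $\delta=(\kappa/k)^{1/280}$. The claim is that $\mathbb E\,t_k(M_1)^2\le C\delta^{1/2}$, so we may assume $\delta\le\frac12$. Set
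$$R=\lceil\delta^{-160}\kappa\rceil,\qquad\Lambda=\delta^{-1},\qquad\eta=\delta^5 .$$
Then $R\le k\le n$ and $\Lambda\le R^{1/4}$. We use the layer and the cells of Section C.3. By (C.2) and (A.1), it suffices to prove $\mathbb E\,\mathsf N_k(\mathcal M(\Phi))^2\le C\delta^{1/2}$.

Split $\Phi$ as
$$\Phi=\Phi^{\rm rest}+\Phi^{\rm high}+\sum_\Omega\Phi^\Omega,\qquad \Phi^\Omega:=1_\Omega\bigoplus_{j\ge0:\ jr^2\le\Lambda}a_j(q)\otimes u^{\otimes j}.$$
Here $\Phi^{\rm rest}$ is the restriction to the leftover set, and $\Phi^{\rm high}$ collects the terms with $jr(x)^2>\Lambda$ on the cells. Clearly $\|\mathcal M(\Phi^{\rm rest})\|\le\delta^{1/2}$.

*Step 1: high frequencies carry little signal.* Write $\Phi^{\rm high}=\bigoplus_j\hat a_j\otimes u^{\otimes j}$, where $\hat a_j$ is $a_j(q)$ or zero. It is a direct summand of
$$H=\bigoplus_j(|\hat a_j|\oplus\hat a_j)\otimes u^{\otimes2\lfloor j/2\rfloor}\otimes(1\oplus u).$$
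We have $|H|\le2$ and
$$\langle H,H'\rangle=\sum_j\big(|\hat a_j||\hat a_j'|+\langle\hat a_j,\hat a_j'\rangle\big)\rho^{2\lfloor j/2\rfloor}(1+\rho)\ge0 .$$
A nonzero term has $j\min(r(x),r(x'))^2>\Lambda$, so $j\ge2$ and $\lfloor j/2\rfloor\ge j/3$. Outside the event in (C.4), this gives $\langle H,H'\rangle\le4e^{-\Lambda/3}$. Thus $\mathbf E\langle H,H'\rangle\le C\delta$, and Lemma B.1 gives
$$\|\mathcal M(\Phi^{\rm high})\|\le C\delta^{1/4}.$$

*Step 2: reduction to $R+1$ dimensions in each cell.* Fix a cell. Let $P=cc^\top+\Pi$ and $g=Pu$, so that $u-g=rw$ on $\Omega$. Let $\Psi$ be $\Phi^\Omega$ with $u$ replaced by $g$.

The projection $I-P^{\otimes j}$ is dominated by the sum of the $j$ projections that apply $I-P$ to a single factor. Since $u^{\otimes j}$ is symmetric,
$$\|\mathcal M(\Phi^\Omega-\Psi)\|^2\le\sum_{j\ge1:\ jr^2\le\Lambda}j\,\big\|\mathcal M(a_j(q)\otimes u^{\otimes(j-1)}\otimes rw)\big\|^2=\|\mathcal M(F_\Lambda\otimes w)\|^2 .$$

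Let $S=\{|w|>\eta\}$. Off $S$, we have $|F_\Lambda\otimes w|^2\le\eta^2\Lambda$. On $S$, apply Lemma B.2 to $\tilde F=1_SF_\Lambda/\sqrt\Lambda$ and $w$. By (C.6),
$$\mathbf E\langle\tilde F,\tilde F'\rangle^2\le\operatorname{cut}(\tilde F)\le\eta^{-2}\operatorname{cut}(|w|^2F_\Lambda).$$
Lemma C.2 gives $\mathbb E\operatorname{cut}(|w|^2F_\Lambda)\le C\delta^{20}$. Together with (C.5) and Jensen's inequality, this yields
$$\mathbb E\|\mathcal M(\Phi^\Omega-\Psi)\|^2\le2\eta^2\Lambda+C\Lambda\big(\eta^{-2}\delta^{20}+R^{-1}\big)^{1/2}\le C\delta^4. \tag{C.8}$$

*Step 3: rounding.* On $\Omega$, write $g=\alpha c+\theta e$, where $\theta=r|\Pi v|$ and $e=\Pi v/|\Pi v|$. Set $e=0$ if $\Pi v=0$ or $x\notin\Omega$. We have $1-r^2\le|\alpha|\le1$ and $0\le\theta\le r$.

Round $\alpha$ toward zero to a multiple $\tilde\alpha$ of $\eta r^2$, and round $\theta$ down to a multiple $\tilde\theta$ of $\eta r$. If $r=0$, leave both unchanged. The pair $(\tilde\alpha,\tilde\theta)$ takes at most $C\eta^{-2}$ values. The vector $\tilde g=\tilde\alpha c+\tilde\theta e$ has norm at most one, and
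$$|g^{\otimes j}-\tilde g^{\otimes j}|^2\le j\big(|\langle g,g-\tilde g\rangle|+|\langle\tilde g,g-\tilde g\rangle|\big)\le4\eta jr^2 .$$
Let $\tilde\Psi$ be $\Psi$ with $g$ replaced by $\tilde g$. Then
$$\|\mathcal M(\Psi-\tilde\Psi)\|^2\le4\eta\Lambda=4\delta^4. \tag{C.9}$$

*Step 4: expansion around the center.* By the binomial theorem, $\tilde\Psi$ has the same kernel as $\bigoplus_{i\ge0}A_i\otimes e^{\otimes i}$, where
$$A_i:=1_\Omega\bigoplus_{j\ge i:\ jr^2\le\Lambda}\binom ji^{1/2}\tilde\alpha^{\,j-i}\,\tilde\theta^{\,i}\,a_j(q).$$
Each $A_i$ takes at most $Q'=CQ\eta^{-2}$ values. Moreover,
$$\sum_i|A_i|^2\le1,\qquad \sum_ii|A_i|^2\le\sum_{j:\ jr^2\le\Lambda}j\tilde\theta^2|a_j(q)|^2\le\Lambda .$$
With $J=\lceil\delta^{-5}\rceil$, the terms with $i>J$ together have norm at most $\sqrt{\Lambda/J}\le\delta^2$.

To each of the other terms we apply Lemma B.3 with $L=\lceil\delta^{-48}\rceil$. Since $R+\log2Q'\le C\delta^{-160}\kappa=C\delta^{120}k$,
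$$\mathsf N_k(\mathcal M(\tilde\Psi))\le\delta^2+CJ^2\big(\delta^{12}+L\delta^{60}\big)\le C\delta^2. \tag{C.10}$$

By (C.8)–(C.10), each $\mathsf N_k(\mathcal M(\Phi^\Omega))$ has $L^2$ norm at most $C\delta^2$ over the weights. There are at most $1/\delta$ cells, so Minkowski's inequality gives
$$\big(\mathbb E\,\mathsf N_k(\mathcal M(\Phi))^2\big)^{1/2}\le\delta^{1/2}+C\delta^{1/4}+C\delta\le C\delta^{1/4}.\qquad∎$$

## D Proofs for Higher Degrees

Theorem 3.1 holds for every data distribution, so it also holds after conditioning on part of the latent variable. We show that these conditional bounds control all degrees.

**Lemma D.1** (Low-Rank Matrix Functions). Let $T=T(y)$ be a matrix with $\|T\|\le1$ and rank at most $k$ for every $y$. There are deterministic orthogonal projections $P,P'$ of rank at most $L$ such that
$$\big\|\mathbf E[(I-P)T(I-P')\otimes y]\big\|\le(3k/L)^{1/8}.$$

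*Proof.* Let $P$ and $P'$ project onto the top $L$ eigenvectors of $\mathbf E\,TT^\top$ and $\mathbf E\,T^\top T$. Put
$$\tilde T=(I-P)T(I-P'),\qquad A_i=\mathbf E[\tilde Ty_i],\qquad G=\sum_iy_iA_i .$$
Bessel's inequality gives $\sum A_iA_i^\top\preceq\mathbf E\,\tilde T\tilde T^\top\preceq I/L$, and this matrix has trace at most one. The same holds for $\sum A_i^\top A_i$. By Isserlis' theorem,
$$\mathbf E\operatorname{tr}\big((GG^\top)^2\big)=\Big\|\sum_iA_iA_i^\top\Big\|^2+\Big\|\sum_iA_i^\top A_i\Big\|^2+\sum_{i,j}\operatorname{tr}\big((A_iA_j^\top)^2\big)\le\frac3L,$$
because the last sum is at most $\sum_{i,j}\|A_iA_j^\top\|^2=\|\sum_iA_i^\top A_i\|^2$.

The Schatten $4/3$-norm of $\tilde T$ is at most $k^{1/4}$. Hölder's inequality now gives
$$\sum_i\|A_i\|^2=\mathbf E\langle\tilde T,G\rangle\le k^{1/4}(3/L)^{1/4}.\qquad∎$$

Below, a tensor is viewed as a matrix whose rows are indexed by its first factor.

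**Lemma D.2** (From Degree One to Degree $j$). Let $y^1,\dots,y^j$ be independent standard Gaussian vectors, and let $F=F(y^1,\dots,y^j)$ be vector-valued with $|F|\le1$. Let $k_1$ and $1/\varepsilon$ be positive integers. Define
$$T_i=\mathbf E\big[F\otimes y^i\mid(y^l)_{l\ne i}\big],\qquad e_i=\big(\mathbf E\,t_{k_1}(T_i)^2\big)^{1/2},\qquad k_j=k_1(2\varepsilon^{-10}k_1)^{j-1}.$$
Then $M=\mathbf E[F\otimes y^1\otimes\dots\otimes y^j]$ satisfies
$$t_{k_j}(M)\le\sum_{i\le j}e_i+3(j-1)\varepsilon .$$

*Proof.* We use induction, and the case $j=1$ is immediate. For $j\ge2$, let
$$T(y^j)=\mathbf E[F\otimes y^1\otimes\dots\otimes y^{j-1}\mid y^j],$$
so that $\|T\|\le1$ and $M=\mathbf E[T\otimes y^j]$. Let $\hat T$ be a measurable choice of best approximation of $T$ of rank at most $k_{j-1}$. Apply the induction hypothesis for each fixed $y^j$, and then Minkowski's inequality:
$$(\mathbf E\|T-\hat T\|^2)^{1/2}\le\sum_{i<j}e_i+3(j-2)\varepsilon .$$

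Take $P,P'$ from Lemma D.1, applied to $\hat T$ with $L=\varepsilon^{-8}k_{j-1}$. Here $P$ acts on the feature factor and $P'$ on the next $j-1$ factors. Decompose
$$M=P(I-P')M+(I-P)(I-P')M+P'M .$$
The first term has rank at most $L$. By Bessel's inequality and Lemma D.1, the second has norm at most $(\mathbf E\|T-\hat T\|^2)^{1/2}+2\varepsilon$.

Up to reordering columns, the third term is $\mathbf E[T_j\otimes\xi]$, where $\xi=P'(y^1\otimes\dots\otimes y^{j-1})$. In an orthonormal basis of the range of $P'$, the coordinates of $\xi$ are orthonormal random variables, so $\mathbf E|\xi|^2\le L$. Replacing $T_j$ by its best approximation $\hat T_j$ of rank at most $k_1$ changes this term by at most $e_j$.

We now use Maurey's empirical method [26]. The average of $m=\varepsilon^{-2}L$ independent copies of $\hat T_j\otimes\xi$ has rank at most $mk_1$. Its mean squared distance from $\mathbf E[\hat T_j\otimes\xi]$ is at most $L/m=\varepsilon^2$. Hence $t_{mk_1}(P'M)\le e_j+\varepsilon$.

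Since $L+mk_1\le k_j$, adding the three bounds completes the induction. ∎

### D.1 Proof of Theorem 3.2 (Barrier, All Degrees)

We may assume $k\ge4\kappa$. Set
$$1/\varepsilon=\lfloor(k/4\kappa)^{1/1130}\rfloor,\qquad k_1=\lceil\varepsilon^{-1120}\kappa\rceil .$$
Then $2\varepsilon^{-10}k_1\le k$, so $k_1\le n$ and $k_D\le k^D$.

Enlarge the data space so that $y=D^{-1/2}(y^1+\dots+y^D)$, where the $y^i$ are iid standard Gaussian and $(y^1,\dots,y^D)$ is conditionally independent of $x$ given $y$. Let $F=\mathbf E[h_d\mid y]$, and let $H_D(y)$ be the Hermite tensor of order $D$. Gaussian integration by parts for smooth functions, extended to $F$ by density in $L^2$, gives
$$M:=\mathbf E[F\otimes y^1\otimes\dots\otimes y^D]=D^{-D/2}\,\mathbf E[F\otimes H_D(y)].$$
The map $A\mapsto\langle A,H_D\rangle/\sqrt{D!}$ is an isometry from the symmetric tensors onto $\mathcal H_D$. The singular values of $M_D$ are therefore those of $M$ multiplied by $\sqrt{D^D/D!}\le e^{D/2}$.

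Conditionally on $(y^l)_{l\ne i}$, the pair $(x,y^i)$ is a data distribution in the sense of Section 2.2, and its linear signal is $T_i$. Theorem 3.1 gives $\mathbb E\,e_i^2\le C\varepsilon^2$. By Lemma D.2,
$$\mathbb E\,t_{k^D}(M_D)^2\le Ce^DD^2\varepsilon^2\le C^D(\kappa/k)^{1/565},$$
which implies the stated bound. ∎

## E Proofs of the Corollaries and of Sharpness

### E.1 Proof of Corollary 3.3 (Collapse or Shatter)

By Lemma A.1, the left side of (i) equals $\sum_{D\ge0}\tau^D\,\mathbb E\|(I-P)M_D\|^2$. Choose $D_0\ge1$ with $\tau^{D_0}\le\varepsilon/2$. The degrees above $D_0$ then contribute at most $\varepsilon/2$.

Let $k=\lceil A_0\kappa\rceil$, and let $P$ project onto the span of $\mathbf Eh_d$ and the top $k^D$ left singular vectors of $M_D$ for $1\le D\le D_0$. If $A_0=A_0(\tau,\varepsilon)$ is large and $k\le n$, Theorem 3.2 bounds the contribution of these degrees by $\varepsilon/2$. The rank of $P$ is at most $1+D_0k^{D_0}$. This proves (i) for $A$ large enough.

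For (ii), note that $\kappa$ is bounded. Apply (i) to the network with final features $f=h_d\otimes h_d$. We have
$$\mathbf E\langle Pf(y),Pf(y_\tau)\rangle\le\mathbf E|Pf|^2\le\big(\operatorname{rank}P\cdot\mathbf E\langle h_d,h_d'\rangle^4\big)^{1/2},$$
and the expectation of the right side tends to zero. Hence $\limsup\mathbb E\mathbf E\langle h_d(y),h_d(y_\tau)\rangle^2\le\varepsilon$ for every $\varepsilon>0$. ∎

### E.2 Proof of Corollary 3.4 (Barrier, Lipschitz Maps)

Let $d'=\min(d,n,\lceil\sqrt{n/\lambda}\,\rceil)$, where the last entry is infinite if $\lambda=0$. We modify the $d'-1$ maps that precede the last one.

First, follow each of them by the projection onto the ball of radius $nB$. By Markov's inequality, this changes $h_d$ with probability at most $d'/n^2\le1/n$.

Second, round the resulting norms down to multiples of $\eta=e^{-\lambda d'}n^{-2}$. For fixed $v$ we have $\mathbb E|W_\ell v|^2=n|v|^2$. The $L^2$ distance between the two modified networks therefore obeys $\Delta_{\ell+1}\le e^\lambda\Delta_\ell+\eta$, which gives $\Delta_d\le1/n$.

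Altogether, the mean squared change in $h_d$, and hence in $t_{k^D}(M_D)$, is at most $C/n\le C(\kappa/k)^{1/600}$.

Now condition on the first $d-d'$ layers. The remaining network satisfies Assumption 2.1 with depth $d'$ and $Q\le1+n^3Be^{\lambda d'}$. Since
$$\lambda d'\le2\sqrt{\lambda n},\qquad n/d'\le n/d+1+\sqrt{\lambda n},$$
Theorem 3.2 gives the result. ∎

### E.3 Proof of Proposition 3.5 (Sharpness)

(i) Here constants may depend on $D$, $c_\pm$ and the order of a moment. Let $Z\sim\mathcal N(0,I_n)$. Since $|\varphi_s(z)-z|\le C|z|/\sqrt n$, every $L^p$ norm of $\psi(Z)-Z/\sqrt n$ is $O(n^{-1/2})$. Also,
$$E|Z^{\otimes D}-H_D(Z)|^2=\prod_{i=0}^{D-1}(n+2i)-\prod_{i=0}^{D-1}(n+i)=O(n^{D-1}).$$
Hence $\psi(Z)^{\otimes D}$ has all but $C/n$ of its squared norm in degree $D$. The same holds for $(Z/|Z|)^{\otimes D}$.

Let $\rho_\ell$ be the inner product of the features of two inputs in the network that uses $\psi$ at every layer. By Lemma A.1, each $\mathbb E[\rho_{\ell+1}^j\mid\rho_\ell]$ is a power series in $\rho_\ell$ with nonnegative coefficients summing to one. For $j\in\{1,D\}$, the coefficient of $\rho_\ell^j$ is at least $1-C/n$.

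It follows that $\mathbb E[\rho_d^D\mid\rho_0]=\sum_jf_j\rho_0^j$, with $f_j\ge0$ and $f_D\ge1-Cd/n$. Each kernel $\rho_0^j$ contributes to $\mathbb E\|M_D\|^2$ the squared norm of the degree $D$ component of $x^{\otimes j}$, with weight $f_j$. Keeping only $j=D$ gives
$$\mathbb E\|M_D\|^2\ge1-Cd/n .$$

The increments $\rho_{\ell+1}-\rho_\ell$ have conditional mean $O(1/n)$ and conditional $L^{2D}$ norm $O(n^{-1/2})$. For $d\le n$, Burkholder's inequality gives $\|\rho_d-\rho_0\|_{L^{2D}}\le C\sqrt{d/n}$. This proves the last assertion of (i).

For independent inputs, $\|\rho_0\|_{L^{2D}}\le C/\sqrt n$, so $\mathbb E\mathbf E\rho_d^{2D}\le C(d/n)^D$. Since $M_DM_D^*\preceq\mathbf E\,h_dh_d^\top$,
$$\mathbb E\sum_{j\le k^D}\sigma_j(M_D)^2\le k^{D/2}\big(\mathbb E\mathbf E\rho_d^{2D}\big)^{1/2}\le C(kd/n)^{D/2}.$$
Subtract this from the lower bound on $\mathbb E\|M_D\|^2$ and take $c_0$ small.

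(ii) Let $N=b$, and number the sign patterns $\operatorname{sign}(y)$ by $i(y)\in\{1,\dots,Q\}$. For $A>1$, take the scalar input $x=A^{i(y)}$.

On input $z$, each layer map finds the index $i\in\{1,\dots,Q\}$ closest to $\log_A|z|$. A hidden layer returns the scalar $A^i$. The last layer returns the $i$-th sign pattern divided by $\sqrt b$.

As $A\to\infty$ with $n$ and $d$ fixed, every layer finds $i(y)$ with probability tending to one. Hence $M_1\to\sqrt{2/(\pi b)}\,I_b$ in mean square, and
$$\mathbb E\,t_k(M_1)^2\to\frac2\pi\Big(1-\frac kb\Big)\ge\frac1\pi>\frac14 .\qquad∎$$
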